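# The Price of Uniform Recovery for the Generalized Lasso with an Arbitrary Link

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Scarlett proved that the generalized Lasso recovers a fixed signal in the range of an $L$-Lipschitz generative model from Gaussian measurements passed through essentially any link $f$. Their guarantee for all signals at once needs a local embedding property (LEP), and later guarantees at the same rate need $f$ to be piecewise Lipschitz. We ask what uniformity costs for a given link, and answer up to constant factors. With $m$ measurements and latent dimension $k$, the uniform error is the non-uniform rate plus $\rho_f(k/m)$. Here $\rho_f(\alpha)$ is the largest bias caused by changing the law of the input of $f$ by $\alpha$ nats per binary digit. This term depends on neither $L$ nor the ambient dimension. The upper bound is non-asymptotic and holds for every Borel link of linear growth. The lower bound holds in the proportional limit, for a class that includes all links with countably many discontinuities. It follows that uniformity is free for all monotone links, that the LEP is not necessary, and that the critical modulus of continuity is $1/\sqrt{\log(1/\delta)}$.

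## 1 Introduction

In a single index model, a unit vector $x^*\in\mathbb R^n$ is observed through
$$y_i=f(\langle a_i,x^*\rangle,\xi_i),\qquad i=1,\dots,m.\tag{1}$$
The $a_i$ are the rows of a standard Gaussian matrix $A$, the $\xi_i$ represent noise or dither, and the link $f$ is unknown. Given a possibly corrupted copy $\tilde y$ of $y$, the $\mathcal K$-Lasso returns
$$\hat x\in\arg\min_{x\in\mathcal K}\|\tilde y-Ax\|_2.\tag{2}$$

Let $\mathcal K$ be the range of an $L$-Lipschitz map $G:B_2^k(r)\to\mathbb R^n$. Liu and Scarlett [1] showed that, for a fixed signal, $O(k\epsilon^{-2}\log(Lr/\epsilon))$ measurements give error $O(\epsilon)$ in estimating a multiple $\mu x^*\in\mathcal K$. No smoothness of $f$ is needed. For a *uniform* guarantee, in which one draw of $(a_i,\xi_i)_{i\le m}$ serves all signals, they assume the LEP: for some $\beta>0$, signals within distance $\delta$ of each other satisfy
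$$m^{-1/2}\|f(Ax_1)-f(Ax_2)\|_2\le C\delta^\beta.\tag{3}$$

Some condition is needed. Take the sign function and set it to zero on a dense open set of tiny measure. This barely affects the non-uniform guarantee. But if the signal set contains a circle, then for every $m$, a dense subset of that circle produces $y=0$.

We therefore ask which property of the link decides the cost of uniformity. Our answer is that the worst-case uniform error of (2) has order
$$\sqrt{\frac km\log\frac{Lrm}{k}}\;+\;\rho_f\Big(\frac km\Big),$$
where $\rho_f$ is the value of a variational problem about a single measurement. The first term is the non-uniform rate. The second reflects that a signal chosen after seeing $A$ can spend about $k$ bits at every dyadic scale to steer the digits of the $m$ numbers $\langle a_i,x^*\rangle$.

### 1.1 Related Work

**Uniform recovery with generative models:** The linear case is due to Bora et al. [2]. In [1], the LEP is verified for deterministic Lipschitz links and for the sign function. Chen, Scarlett, Ng and Liu [3] avoid the LEP for random piecewise Lipschitz links with bounded, well-separated jumps. They need $\tilde O(k/\epsilon^2)$ measurements, with a logarithmic factor that also involves $n$.

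**Uniform recovery with other priors:** Genzel and Stollenwerk [5] gave uniform versions of the guarantees of Plan and Vershynin [4], in general with a slower rate for discontinuous links. Abdalla, Balan and Chen [6] reduced this loss to logarithmic factors for the link class of [3], and removed it for the sign link with sparse signals. These are sufficient conditions. Lower bounds exist for particular links, such as the sign link with approximately sparse signals [7]. We know of no earlier two-sided bound for a general link.

**Data-dependent projections:** The closest work in method is by Montanari and Zhou [8], who study weak limits of the empirical law of $(\langle a_i,x\rangle)_{i\le m}$ when $x$ is chosen from the whole sphere. They show that such a limit is close in Wasserstein distance, at every scale, to a law of controlled relative entropy. Our constraint set is a quantized relative of theirs. Their converse uses the second moment method, and matches up to a logarithm when the $\chi^2$ and KL divergences are comparable. We need three further ingredients: a bound for arbitrary Borel test functions, a step that removes $L$ from the constraints, and a converse that uses all scales together. For indicators of half-lines over general sets of directions, see Bartl and Mendelson [9].

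**Techniques:** We bound selection bias by relative entropy as in [10, 11]. The transfer from a planted model by concentration follows the idea of [12]. Proposition 1 uses a stopping argument in the style of Ossiander [13].

### 1.2 Contributions

- In Section 3, we prove a uniform guarantee for every Borel link of linear growth, with robustness to adversarial noise.
- In the same section, we prove a matching lower bound. The term $\rho_f(k/m)$ is already incurred by a linear generator, and by sparse vectors.
- In Section 4, we evaluate $\rho_f$. We extend the link class of [3, 6], locate the smoothness threshold at which uniformity starts to cost, and show that the LEP is not necessary.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm, $B_2^k(r)$ for the ball of radius $r$, and $\mathcal S^{n-1}$ for the unit sphere. The symbols $C,c$ denote positive absolute constants that may change between appearances. Relative entropy is $D(\cdot\|\cdot)$, the integral of $F$ under $\nu$ is $\nu(F)$, and $\varphi$ is the standard normal density. For an integer $j\ge0$, let $[t]_j=2^{-j}\lfloor2^jt\rfloor$. The intervals on which $[t]_j$ is constant are the *level-$j$ cells*.

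## 2 Problem Setup

### 2.1 Setup and Main Assumptions

For $\Lambda\ge3$, call a compact set a *$(k,\Lambda)$-set* if, for every $\delta\in(0,1]$, it has a $\delta$-net consisting of at most $(\Lambda/\delta)^k$ of its points. We assume the following throughout.

- The rows $a_i\sim\mathcal N(0,I_n)$ are independent, with $n\ge2$. The $\xi_i$ are i.i.d. copies of a variable $\xi$ in a Polish space, independent of $A$.
- The link is Borel and satisfies $|f(t,\xi)|\le|t|+b(\xi)$, where $\mathbb Ee^{b(\xi)^2/4}\le2$. Any link with linear growth and sub-Gaussian noise can be rescaled to this form.
- With $g\sim\mathcal N(0,1)$ independent of $\xi$, we set $\mu=\mathbb E[f(g,\xi)g]$ and $\sigma^2=\mathbb E(f(g,\xi)-\mu g)^2$. We assume $\mu\ne0$. The growth condition gives $|\mu|\le3$.
- Both $\mathcal K$ and the signal set $\mathcal T=\mathcal S^{n-1}\cap\mu^{-1}\mathcal K$ are $(k,\Lambda)$-sets.
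- We have $k\le m$ and $\kappa\le c_0$, where $c_0$ is a small absolute constant and
$$\alpha=\frac km,\qquad\kappa=\alpha\log\frac\Lambda\alpha.$$

Note that $\alpha\le\kappa$. For $\mathcal K=G(B_2^k(r))$, the volumetric bound allows $\Lambda=3+6Lr/|\mu|$. For $k$-sparse vectors of norm at most $4$, it allows $\Lambda=25n/k$.

### 2.2 The Modulus of a Link

Let $\gamma$ be the law of $(g,h,\xi)$, where $h$ is a further independent standard normal variable. For the law $\nu$ of any triple $(X,H,\Xi)$, put
$$D_j(\nu)=D\big(\mathrm{Law}([X]_j,H,\Xi)\,\big\|\,\mathrm{Law}([g]_j,h,\xi)\big).$$

**Definition 1.** Let $\mathcal A(\alpha)$ be the set of laws $\nu$ with $D_j(\nu)\le\alpha j$ for all $j\ge0$. The *modulus* of $f$ is
$$\rho_f(\alpha)=\sup_{\nu\in\mathcal A(\alpha)}\|\nu(\Psi)\|,\qquad\text{where}\quad\Psi(t,h,\xi)=(f(t,\xi)-\mu t)\cdot(t,h)\in\mathbb R^2.$$

One should think of $X$ and $H$ as the projections of a random row of $A$ on the signal and on an orthogonal direction. Then $\nu(\Psi)$ is proportional to the gradient of the squared loss at $\mu x^*$ in these two directions.

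We have $\gamma(\Psi)=0$. Mixing $\nu$ with $\gamma$ and using the convexity of $D_j$ gives
$$\rho_f(\lambda\alpha)\le\lambda\rho_f(\alpha)\qquad(\lambda\ge1).\tag{4}$$
We will use the envelope
$$M(t,h,\xi)=1+\lfloor t\rfloor^2+h^2+b(\xi)^2.$$
It satisfies $\|\Psi\|\le CM$ and $\gamma(e^{cM})\le C$. Since $D_0(\nu)=0$, it has the same law under every $\nu\in\mathcal A(\alpha)$ as under $\gamma$. In particular, $\rho_f\le C$.

The lower bound needs one mild condition.

**Definition 2.** The link is *regular* if, for each fixed $\xi$ and all but countably many $t$,
$$f(t,\xi)=\lim_{j\to\infty}\mathbb E_g\big[f(g,\xi)\,\big|\,[g]_j=[t]_j\big].\tag{5}$$

Equation (5) holds at every continuity point. Hence every link with countably many discontinuities is regular.

## 3 Main Results

**Theorem 1.** With probability at least $1-Ce^{-m\kappa}$, the following holds for all $x^*\in\mathcal T$, all $\tau\ge0$, and all $\tilde y$ with $\|\tilde y-y\|\le\tau\sqrt m$. Every solution of (2) satisfies
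$$\|\hat x-\mu x^*\|\le C\big(\sqrt\kappa+\rho_f(\alpha)+\tau\big).$$

**Theorem 2.** Fix a regular link, and let $k,m\to\infty$ with $\alpha$ and $\Lambda$ fixed. Suppose that $\mathcal K$ contains the centered ball of radius $4$ in a subspace of dimension at least $k/3$. With probability tending to one, there is $x^*\in\mathcal T$ for which every solution of (2) with $\tilde y=y$ satisfies
$$\|\hat x-\mu x^*\|\ge c\rho_f(\alpha)-C\sqrt\kappa.$$

Theorem 2 applies to a linear generator and to bounded sparse vectors. For a worst-case generator, both terms of Theorem 1 are needed.

**Corollary 1.** Fix a regular link with $\sigma>0$, and fix $L,r$ with $Lr\ge8$. Let $\Lambda=3+6Lr/|\mu|$. There is $c_f>0$, depending only on $\mu$ and $\sigma$, such that the following holds if $k,m\to\infty$ with $\alpha$ fixed and $\kappa\le c_f$. There are $L$-Lipschitz generative models on $B_2^k(r)$, with $n\le k+m$, for which the conclusion of Theorem 2 holds with the lower bound
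$$c_f\big(\sqrt\kappa+\rho_f(\alpha)\big).$$

In this regime, and up to constant factors in $m$ and $\epsilon$, the number of measurements needed for uniform error $\epsilon$ is therefore
$$\frac{k}{\epsilon^2}\log\frac{Lr}{\epsilon}\;+\;\frac{k}{\sup\{\alpha\le1:\rho_f(\alpha)\le\epsilon\}}.\tag{6}$$
For fixed $Lr$, the uniform rate matches the non-uniform one if and only if $\rho_f(\alpha)=O(\sqrt{\alpha\log(1/\alpha)})$. The cost of a rough link is added to the cost of the generator, and does not multiply it. For a neural network, depth and width enter only the first term of (6).

### 3.1 Proof of Theorem 1

We use two lemmas, proved in Appendix A. The first collects standard estimates of the kind used in [2].

**Lemma 1.** Let $S$ be a $(k,\Lambda)$-set and $\mathcal V$ a set of at most $e^{12m\kappa}$ unit vectors. With probability at least $1-Ce^{-m\kappa}$:

- (a) $\|A(x-x')\|^2\le Cm\|x-x'\|$ for all $x,x'\in S$ with $\|x-x'\|\le1$;
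- (b) $\frac12\sqrt m\le\|Av\|\le2\sqrt m$ for all $v\in\mathcal V$;
- (c) $\sum_ib(\xi_i)^2\le Cm$, and if $S\subseteq\mathcal S^{n-1}$, then $\|Ax\|\le C\sqrt m$ for all $x\in S$.

The second takes the place of the LEP, and requires no continuity.

**Lemma 2.** Let $S\subseteq\mathcal S^{n-1}$ be a $(k,\Lambda)$-set, $\mathcal U$ a set of at most $e^{12m\kappa}$ unit vectors, and $F$ a Borel function with $|F|\le M$. With probability at least $1-Ce^{-m\kappa}$, all $x\in S$ and $u\in\mathcal U$ with $|\langle x,u\rangle|\le\alpha$ satisfy
$$\frac1m\sum_{i=1}^mF(\langle a_i,x\rangle,\langle a_i,u\rangle,\xi_i)\le\sup_{\nu\in\mathcal A(C_1\alpha)}\nu(F)+C_1\sqrt\kappa,\tag{7}$$
where $C_1$ is an absolute constant.

*Proof of Theorem 1.* Put $\epsilon_*=\sqrt\kappa+\rho_f(\alpha)$. Take $\alpha^4$-nets $\mathcal K_0$ of $\mathcal K$ and $\mathcal T_0$ of $\mathcal T$, each of size at most $e^{4m\kappa}$. Let $\mathcal V$ be the set of normalized nonzero differences of points of $\mathcal K_0$. For each $(x_0,v)\in\mathcal T_0\times\mathcal V$, fix a unit vector $u\perp x_0$ with $v\in\mathrm{span}(x_0,u)$. These vectors form a set $\mathcal U$ of size at most $e^{12m\kappa}$.

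Apply Lemma 1 with $\mathcal V$ and $S\in\{\mathcal K,\mathcal T\}$. Apply Lemma 2 with $S=\mathcal T$ to the four signed coordinates of $\Psi/C$. We work on the intersection of these events.

For $x^*\in\mathcal T$, let $\mathbf e=y-\mu Ax^*$. Lemma 1(c) gives $\|\mathbf e\|\le C\sqrt m$. By (4) and (7), whenever $u\in\mathcal U$ and $|\langle x^*,u\rangle|\le\alpha$,
$$|\langle\mathbf e,Ax^*\rangle|+|\langle\mathbf e,Au\rangle|\le Cm\epsilon_*.$$

Let $w\in\mathcal K$ and $\Delta=w-\mu x^*$. Rounding $w$ and $\mu x^*$ to $\mathcal K_0$ gives $\Delta=\Delta_0+\Delta_1$. Here $\Delta_0$ is zero or a multiple of some $v\in\mathcal V$, while $\|\Delta_1\|\le2\alpha^4$ and $\|A\Delta_1\|\le C\alpha^2\sqrt m$.

Let $x_0\in\mathcal T_0$ be nearest to $x^*$, so that $\|A(x_0-x^*)\|\le C\alpha^2\sqrt m$. The vector $u$ attached to $(x_0,v)$ satisfies $|\langle x^*,u\rangle|\le\alpha^4$. Expanding $v$ in the orthonormal pair $(x_0,u)$, we obtain
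$$\frac1m\langle\mathbf e,A\Delta\rangle\le C\epsilon_*\|\Delta\|+C\alpha^2.\tag{8}$$
Lemma 1(b) also gives
$$\|\Delta\|\le2m^{-1/2}\|A\Delta\|+C\alpha^2.\tag{9}$$

Now take $w=\hat x$. Optimality implies $\|A\Delta\|^2\le2\langle\mathbf e+\tilde y-y,A\Delta\rangle$. With $z=m^{-1/2}\|A\Delta\|$, inequalities (8) and (9) yield
$$z^2\le C(\epsilon_*+\tau)z+C\alpha^2.$$
Since $\alpha\le\epsilon_*$, we get $z\le C(\epsilon_*+\tau)$, and (9) completes the proof. ∎

### 3.2 Proof of Theorem 2

The next lemma, proved in Appendix B, is a converse to Lemma 2.

**Lemma 3.** Fix a regular link and $\alpha$, and put $\kappa_0=\alpha\log(3/\alpha)$. Let $m\to\infty$ and $d=\lceil\alpha m/4\rceil$. Let $a_i\sim\mathcal N(0,I_d)$, $h_i\sim\mathcal N(0,1)$ and $\xi_i$ be independent. With probability tending to one,
$$\sup_{x\in\mathcal S^{d-1}}\Big\|\frac1m\sum_{i=1}^m\Psi(\langle a_i,x\rangle,h_i,\xi_i)\Big\|\ge c\rho_f(\alpha)-C\sqrt{\kappa_0}.$$

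*Proof of Theorem 2.* We work on the event where (8) holds. Suppose that some $w\in\mathcal K$ satisfies $\|y-Aw\|^2\le\|\mathbf e\|^2-m\Gamma$. Every solution $\hat x$ then satisfies the same inequality, so $2\langle\mathbf e,A(\hat x-\mu x^*)\rangle\ge m\Gamma$. By (8),
$$\|\hat x-\mu x^*\|\ge\frac{\Gamma-C\alpha^2}{C\epsilon_*}.\tag{10}$$

Write $\rho=\rho_f(\alpha)$. We may assume $\rho\ge C_2\sqrt\kappa$ for a large constant $C_2$, since otherwise the claim is trivial.

For large $k$, the subspace in the hypothesis contains a $d$-dimensional subspace $W$ and a unit vector $u\perp W$. Apply Lemma 3 in $W$, with $h_i=\langle a_i,u\rangle$. With probability tending to one, there are a unit vector $x^*\in W$ and $v\in\{\pm x^*,\pm u\}$ such that $\langle\mathbf e,Av\rangle\ge cm\rho$.

Both $x^*$ and $v$ lie in $\mathcal T$, so $\|Av\|^2\le Cm$. For a small constant $c'$, the point $w=\mu x^*+c'\rho v$ lies in $\mathcal K$ and achieves $\Gamma\ge c''\rho^2$. Since $\epsilon_*\le2\rho$ and $\alpha^2\le\rho^2/C_2^2$, the claim follows from (10). ∎

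Corollary 1 is proved in Appendix B.2.

## 4 Consequences for Specific Links

The proofs for this section are in Appendix C.

### 4.1 A Bound in Terms of Oscillation

Let $\mathrm{osc}_j(t,\xi)$ be the oscillation of $f(\cdot,\xi)$ on the level-$j$ cell containing $t$, and define
$$\omega_j^2=\mathbb E\big[(1+g^2)\,\mathrm{osc}_j(g,\xi)^2\big].$$
The sequence $\omega_j$ is nonincreasing, and $\omega_0\le C$.

**Proposition 1.** For $0<\alpha\le1$,
$$\rho_f(\alpha)\le C\sqrt\alpha\,\Big(1+\sum_{1\le j\le1/\alpha}\frac{\omega_j}{\sqrt j}\Big).$$

Together with Theorem 1, this covers the following cases.

- **Monotone links.** The oscillations over the cells in $[l,l+1)$ sum to at most $2(|l|+1+b(\xi))$. Hence $\omega_j\le C2^{-j/2}$ and $\rho_f(\alpha)\le C\sqrt\alpha$. Uniformity is free, with an absolute constant, however steep the link is and however its jumps are spaced.
- **Hölder and piecewise Lipschitz links.** If $\omega_j\le B2^{-\beta j}$, then $\rho_f(\alpha)\le C_\beta\sqrt{\alpha\log(2+B)}$. This includes every Hölder exponent, and the class of [3, 6].
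- **Almost everywhere continuous links.** Dominated convergence gives $\omega_j\to0$, so $\rho_f(\alpha)\to0$ as $\alpha\to0$. Uniformity costs at most $C(f,\epsilon)k$ additional measurements.

### 4.2 The Smoothness Threshold

**Proposition 2.** Let $\lambda_l=2^{2^l}\pi$, and let
$$f(t)=t+\sum_{l\ge2}\zeta_l\sin(\lambda_lt),\qquad\zeta_l\ge0,\quad\sum_l\zeta_l\le1.\tag{11}$$
Then, for $0<\alpha\le1$ and up to absolute constants,
$$\sqrt\alpha+\rho_f(\alpha)\asymp\sqrt\alpha+\sum_{l\ge2}\zeta_l\min\{1,\sqrt{\alpha2^l}\}.$$

Consider links with modulus of continuity $O(\log^{-\eta}(1/\delta))$, so that $\omega_j=O(j^{-\eta})$. Proposition 1 gives the bounds below. The link (11) with $\zeta_l\propto2^{-\eta l}$ belongs to this class and attains the last two rows.

| Exponent | $\rho_f(\alpha)$ | Second term of (6) |
|---|---|---|
| $\eta>1/2$ | $O(\sqrt\alpha)$ | absorbed by the first term |
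| $\eta=1/2$ | $\sqrt\alpha\,\log(1/\alpha)$ | $k\epsilon^{-2}\log^2(1/\epsilon)$ |
| $0<\eta<1/2$ | $\alpha^\eta$ | $k\epsilon^{-1/\eta}$ |

Coefficients with slowly decaying tails give continuous links with arbitrarily slow uniform rates. A single frequency $\lambda=\lambda_l$ gives $\min\{1,\sqrt{\alpha\log\lambda}\}$. Thus a logarithmic dependence on the Lipschitz constant of the link, as in [3, 6], cannot be avoided for (2).

### 4.3 The LEP Is Not Necessary

**Proposition 3.** Let $f$ be given by (11) with $\zeta_l=2^{-l}$, and let $\delta_l=\lambda_l^{-1/2}$. For all large $l$ and any fixed unit vectors with $\|x_1-x_2\|=\delta_l$, almost surely
$$\lim_{m\to\infty}m^{-1/2}\|f(Ax_1)-f(Ax_2)\|\ge\frac{c}{\log(1/\delta_l)}.$$

If $\mathcal T$ contains an arc, this link violates (3) for every $C$ and $\beta$, at all sufficiently small $\delta_l$ and large $m$. Yet it has $\rho_f(\alpha)=O(\sqrt\alpha)$, so it admits uniform recovery at the non-uniform rate.

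## 5 Conclusion

The cost of uniformity for the generalized Lasso is an additive term determined by the link and the ratio $k/m$. Our lower bound is asymptotic, requires a regular link, and concerns the estimator (2) only. Natural next questions are whether another decoder that does not know $f$ can avoid the term $\rho_f$, and what replaces it for convex constraints such as the $\ell_1$-ball.

## Appendix A: Auxiliary Results for Theorem 1 (Upper Bound)

Throughout the appendices, $s$ abbreviates $(h,\xi)$.

### A.1 Proof of Lemma 1

Let $S_l$ be a $2^{-l}$-net of $S$ with $\log|S_l|\le k(\log\Lambda+l)\le m(l+1)$. For a fixed vector $w$,
$$\mathbb P\big(\|Aw\|>(\sqrt m+t)\|w\|\big)\le e^{-t^2/2}.$$
By a union bound, with probability at least $1-e^{-m}$, we have $\|Aw\|\le C\sqrt{m(l+1)}\|w\|$ for all $l\ge0$ and all differences $w$ of points of $S_l\cup S_{l+1}$. If $2^{-l-1}<\|x-x'\|\le2^{-l}$, telescoping along the nets gives
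$$\|A(x-x')\|\le C\sqrt m\sum_{i\ge l}2^{-i}\sqrt{i+1}\le C\sqrt m\,2^{-l/2}.$$
This proves (a).

Part (b) fails for each fixed $v$ with probability at most $2e^{-cm}$, and a union bound applies because $\kappa\le c_0$. The first claim of (c) is a Chernoff bound. The second follows from (a), together with (b) applied to $S_0$. ∎

### A.2 Proof of Lemma 2

We use two standard facts.

- **Donsker–Varadhan.** $D(P\|Q)$ is the supremum of $P(\psi)$ over bounded Borel $\psi$ with $Q(e^\psi)=1$.
- **Jankov–von Neumann** [14]. The projection of a Borel subset of a product of Polish spaces is universally measurable, and admits a universally measurable selector.

Let $B$ be the event that the conclusions of Lemma 1 hold for $S$ and $\mathcal U$, but some allowed pair $(x,u)$ violates (7). It suffices to rule out $\mathbb P(B)\ge e^{-m\kappa}$, so assume this inequality.

Select a violating pair measurably on $B$. Let $I$ be an independent uniform index in $\{1,\dots,m\}$, and let $\nu$ be the law, conditional on $B$, of
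$$(X,H,\Xi)=(\langle a_I,x\rangle,\langle a_I,u\rangle,\xi_I).$$
Write $\mathbb E_B$ for expectation given $B$. Then $\nu(F)$ exceeds the right side of (7), and $\nu(M)\le C$ by Lemma 1. No constant below depends on $C_1$.

**Step 1: An entropy bound at fine scales.** Let $j_0=\lceil\log_2(\Lambda/\alpha)\rceil$, so that $\kappa\le\alpha j_0\le C\kappa$. We claim that
$$D_j(\nu)\le C\alpha j\qquad(j\ge j_0).\tag{12}$$

Put $\delta=2^{-j}\le\alpha$. Let $x'$ be a nearest point to $x$ in a fixed $\delta^5$-net of $S$, and let $X'=\langle a_I,x'\rangle$. Lemma 1(a) gives $\mathbb E_B(X-X')^2\le C\delta^5$.

Let $\psi(Q,s)$ be a bounded function of a level-$j$ cell $Q$ and of $s$, with $\gamma(e^\psi)=1$. Define $\tilde\psi$ by
$$e^{\tilde\psi(t,s)}=\sum_Qe^{\psi(Q,s)}\,\frac{\mathbb P(g\in Q)}{\varphi(t)}\cdot\frac{\exp(-\delta^{-4}\,\mathrm{dist}(t,Q)^2)}{\delta+\sqrt\pi\,\delta^2}.$$
The last factor is a probability density in $t$, so $\gamma(e^{\tilde\psi})=1$. Keeping only the cell $Q$ that contains $X$, and using $\mathbb P(g\in Q)\ge\delta\varphi(|X|+\delta)$, we get
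$$\tilde\psi(X',H,\Xi)\ge\psi(Q,H,\Xi)-\delta^{-4}(X-X')^2+\frac{X'^2-(|X|+\delta)^2}{2}-\sqrt\pi\,\delta.$$
Taking expectations gives
$$\nu(\psi)\le\mathbb E_B\tilde\psi(X',H,\Xi)+C\delta.\tag{13}$$

The pair $(x',u)$ ranges over a fixed set of at most $(\Lambda2^{5j})^ke^{12m\kappa}$ pairs, each with $|\langle x',u\rangle|\le2\alpha$. For a fixed such pair, the density of $(\langle a_1,x'\rangle,\langle a_1,u\rangle)$ is at most $e^{2\alpha(1+t^2+h^2)}\varphi(t)\varphi(h)$. Thus $\chi=\tilde\psi-2\alpha(1+t^2+h^2)$ satisfies
$$\mathbb E\exp\sum_{i=1}^m\chi(\langle a_i,x'\rangle,\langle a_i,u\rangle,\xi_i)\le1$$
for each fixed pair. Apply Jensen's inequality to the selected pair, and bound its exponential by the sum over all pairs. This gives
$$m\,\mathbb E_B\chi(X',H,\Xi)\le\log\frac{(\Lambda2^{5j})^ke^{12m\kappa}}{\mathbb P(B)}\le Cm\alpha j.$$
Since $\mathbb E_B(X'^2+H^2)\le C$, inequality (13) now gives $\nu(\psi)\le C\alpha j$. This proves (12).

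**Step 2: Removing the coarse scales.** This step eliminates $\Lambda$ from the constraints. Let $Z=([X]_{j_0},H,\Xi)$, and let $p(Z)$ be the density of its law under $\nu$ relative to its law under $\gamma$. Define $\tilde\nu$ as follows. Draw $Z$ from its law under $\gamma$. With probability $\min\{p(Z),1\}$, draw $X$ from $\nu(\cdot\mid Z)$. Otherwise draw it from $\gamma(\cdot\mid Z)$.

For $j\le j_0$ we have $D_j(\tilde\nu)=0$. For $j>j_0$, let $d_j(Z)$ be the relative entropy of the conditional law of $[X]_j$ under $\nu$ with respect to that under $\gamma$. Convexity and the chain rule give
$$D_j(\tilde\nu)\le\gamma(\min\{p,1\}\,d_j)\le\nu(d_j)\le D_j(\nu).$$
Hence $\tilde\nu\in\mathcal A(C\alpha)$.

Since $M$ is a function of $Z$,
$$|\nu(F)-\tilde\nu(F)|\le\gamma(|p-1|M).$$
We bound this by a weighted Pinsker argument (cf. [15]). For $p,z\ge0$, Young's inequality gives
$$|p-1|z\le(p\log p-p+1)+(e^z-1-z).$$
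Taking $z=\sqrt\kappa M$ and integrating yields
$$\gamma(|p-1|M)\le\frac{D_{j_0}(\nu)+C\kappa}{\sqrt\kappa}\le C\sqrt\kappa.$$
Therefore $\nu(F)\le\tilde\nu(F)+C\sqrt\kappa$. This is a contradiction if $C_1$ is large enough. ∎

## Appendix B: Auxiliary Results for Theorem 2 (Lower Bound)

### B.1 Proof of Lemma 3

We use two standard results for i.i.d. samples.

- **Uniform law of large numbers** [16]. Suppose that a family of functions is indexed by a compact interval, is continuous in the index at almost every sample point, and has an integrable envelope. Then its empirical means converge uniformly, almost surely and in $L^1$.
- **Talagrand's inequality** [17]. Let $U$ be the supremum of the absolute centered empirical means over a countable class of functions bounded by $R$, with variances at most $v$. Then
$$\mathbb P\big(U\ge2\mathbb EU+C\sqrt{vt/m}+CRt/m\big)\le e^{-t}.$$

For a law $\nu$, let $\nu^j$ be obtained by redrawing $X$ from the normal law conditioned on its level-$j$ cell. Then $D(\nu^j\|\gamma)=D_j(\nu)$ and $D_i(\nu^j)=D_{\min\{i,j\}}(\nu)$.

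**Step 1: A nearly extremal law with a density.** Choose $\nu_0\in\mathcal A(\alpha)$ with $\|\nu_0(\Psi)\|\ge\rho_f(\alpha)/2$, and let $p^{(j)}=d\nu_0^j/d\gamma$.

If $X$ is an atom of its conditional law given $s$, then $\liminf_jj^{-1}\log p^{(j)}(X,s)\ge\log2$. We also have $\nu_0(\log_+p^{(j)})\le\alpha j+1$. By Fatou's lemma, such atoms have total mass at most $\alpha/\log2$.

The set where (5) fails has countable sections, so its $\nu_0$-mass is also at most $\alpha/\log2$. Off that set, the Gaussian cell averages of $\Psi$ converge to $\Psi$, and they are dominated by $CM$. Dominated convergence and Cauchy–Schwarz give
$$\limsup_{J\to\infty}\|\nu_0^J(\Psi)-\nu_0(\Psi)\|\le C\sqrt\alpha.$$

Fix a large $J$, independent of $m$, and put $\nu=\frac{31}{32}\gamma+\frac1{32}\nu_0^J$. Then $\nu\in\mathcal A(\alpha/32)$. Some coordinate $F$ of $\Psi/C$ satisfies $|F|\le M$, $\gamma(F)=0$, and
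$$|\nu(F)|\ge c\rho_f(\alpha)-C\sqrt\alpha.\tag{14}$$

The density $p=d\nu/d\gamma$ is at least $1/2$ and depends only on $([t]_J,s)$. Since $D_0(\nu)=0$, we may assume that $\int_l^{l+1}p(t,s)\varphi(t)\,dt=\int_l^{l+1}\varphi(t)\,dt$ for every $s$ and every integer $l$. Consequently,
$$\int_l^{l+1}p(t,s)\,dt\le e^{|l|+1},\qquad p(t,s)\le2^Je^{|t|+2}.\tag{15}$$

**Step 2: Planting has small relative entropy.** Let $\mathbb P$ be the law of the data $(a_i,s_i)_{i\le m}$. In the planted model, first draw $x$ uniformly from $\mathcal S^{d-1}$. Then draw the data with density $\prod_ip(\langle a_i,x\rangle,s_i)$ relative to $\mathbb P$. Let $\mathbb Q$ be the resulting law of the data. We show that, for large $m$,
$$D(\mathbb Q\|\mathbb P)\le Cm\kappa_0.\tag{16}$$

In the planted model, put $Y_i=\langle a_i,x\rangle$. The pairs $(Y_i,s_i)$ are i.i.d. with law $\nu$. Given $x$ and these pairs, the components of the $a_i$ orthogonal to $x$ are independent standard Gaussian vectors. Define
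$$p_q(t,s)=\mathbb E\,p\big(qt+\sqrt{1-q^2}\,g,\;s\big),\qquad q\in[-1,1].$$
We have $d\mathbb Q/d\mathbb P=\mathbb E_{x'}\prod_ip(\langle a_i,x'\rangle,s_i)$, with $x'$ uniform on the sphere. Jensen's inequality over the orthogonal components gives
$$D(\mathbb Q\|\mathbb P)\le\mathbb E\log\mathbb E_q\prod_{i=1}^mp_q(Y_i,s_i).$$
Here $q=\langle x,x'\rangle$ has density at most $\sqrt d\,(1-q^2)^{(d-3)/2}$.

By (15), $|\log p_q(t,s)|\le C(J+1+|t|)$. This function is continuous in $q$ whenever $t\notin2^{-J}\mathbb Z$. The uniform law of large numbers therefore yields
$$D(\mathbb Q\|\mathbb P)\le\log\mathbb E_q\exp\big(m\,\nu(\log p_q)\big)+o(m).\tag{17}$$

For $|q|<1$, differentiate the Gaussian kernel in $p_q$. Using $p_q\ge1/2$, $|\varphi'(z)|\le Ce^{-z^2/4}$, and the first bound in (15), we get
$$|\partial_t\log p_q(t,s)|\le\frac C{1-q^2}\int e^{-(w-qt)^2/4}p(w,s)\,dw\le\frac{Ce^{|t|}}{1-q^2}.$$
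The constant does not depend on $J$.

Passing from $\nu$ to $\nu^j$ moves $X$ by at most $2^{-j}$, and $\nu(e^{|X|})\le C$. Also $\gamma(p_q)=1$, so Gibbs' inequality gives $\nu^j(\log p_q)\le D(\nu^j\|\gamma)$. Hence, for every $j$,
$$\nu(\log p_q)\le\frac{\alpha j}{32}+\frac{C2^{-j}}{1-q^2}.$$
We match the scale to the overlap by choosing $j=\lceil\log_2\frac1{\alpha(1-q^2)}\rceil$. Since $\alpha m\le4d$,
$$m\,\nu(\log p_q)\le Cm\kappa_0+\frac d4\log\frac1{1-q^2}.$$
For $d\ge6$ we have $\mathbb E_q(1-q^2)^{-d/4}\le2\sqrt d$. Substituting in (17) proves (16).

**Step 3: Returning to the original model.** Choose $R=C\log(1/\alpha)$ so that $\gamma(M\mathbf 1_{M>R})\le\alpha$. The same bound then holds under every law with $D_0=0$. Put $F_R=F\mathbf 1_{M\le R}$ and
$$U=\operatorname*{ess\,sup}_{x\in\mathcal S^{d-1}}\Big|\frac1m\sum_iF_R(\langle a_i,x\rangle,s_i)-\gamma(F_R)\Big|,$$
where the essential supremum refers to the uniform measure. The supremum along an i.i.d. uniform sequence of directions equals $U$ almost surely. By Fubini's theorem, $U$ is therefore $\mathbb P$-almost surely a supremum over a fixed countable set.

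Given the data, the planted direction has an absolutely continuous law, so the value at that direction is almost surely at most $U$. By the law of large numbers, the event $E=\{U\ge|\nu(F)|-3\alpha\}$ has $\mathbb Q(E)\to1$. Data processing gives
$$\mathbb Q(E)\log\frac1{\mathbb P(E)}\le D(\mathbb Q\|\mathbb P)+\log2.$$
By (16), $\mathbb P(E)\ge e^{-C_3m\kappa_0}$ for large $m$, with $C_3$ absolute.

Compare this with Talagrand's inequality at $t=2C_3m\kappa_0$, with $v=\gamma(M^2)\le C$. Since $R\kappa_0\le C\sqrt{\kappa_0}$, we obtain
$$2\,\mathbb E_{\mathbb P}U\ge|\nu(F)|-C\sqrt{\kappa_0}.$$
Changing one sample changes $U$ by at most $2R/m$, so $U-\mathbb E_{\mathbb P}U\to0$ in probability.

Finally, apply Lemma 2 to the function $M\mathbf 1_{M>R}$ and the rows $(a_i,h_i)$. We use the $(k,3)$-set $\mathcal S^{d-1}\times\{0\}$, with $u$ the last coordinate vector. With probability tending to one, replacing $F_R$ by $F$ changes every empirical mean by at most $\alpha+C\sqrt{\kappa_0}$. Together with $|\gamma(F_R)|\le\alpha$ and (14), this proves the lemma. ∎

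### B.2 Proof of Corollary 1

Put $k'=\lceil k/2\rceil$, $k''=\lfloor k/2\rfloor$ and $\epsilon=c_2\sqrt\kappa$, where $c_2$ is small in terms of $\mu$ and $\sigma$. We have $\kappa\le\sqrt{\alpha\Lambda}$ and $\Lambda\le(1+6/|\mu|)Lr$. Hence $Lr/(4\epsilon)\ge(\Lambda/\alpha)^{1/4}$.

Let $N=\lfloor e^{m\kappa/13}\rfloor$. By a volume comparison, for large $k$ the ball $B_2^{k''}(r/2)$ contains $2\epsilon/L$-separated points $z_0,\dots,z_N$. Since $\kappa\le c_0$, there are also $\frac12$-separated unit vectors $v_1,\dots,v_N\in\mathbb R^m$. Define
$$G(z',z'')=\Big(Lz',\ \sum_{j=1}^N(\epsilon-L\|z''-z_j\|)_+\,v_j\Big)\in\mathbb R^{k'}\times\mathbb R^m.$$
The bumps are nonzero on disjoint balls, so $G$ is $L$-Lipschitz. Its range contains $B_2^{k'}(4)\times\{0,\epsilon v_1,\dots,\epsilon v_N\}$. Theorem 2 thus proves the claim when $\rho_f(\alpha)\ge C\sqrt\kappa$ for a large constant $C$.

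Otherwise $\epsilon_*\le C\sqrt\kappa$. Fix a unit vector $x^*\in\mathbb R^{k'}\times\{0\}$. Its residual $\mathbf e$ is independent of the last $m$ columns $A''$ of $A$, and $\|\mathbf e\|^2/m\to\sigma^2$ in probability. By Sudakov's minoration, Gaussian concentration and Lemma 1(b), with probability tending to one some $j$ satisfies
$$\langle\mathbf e,A''v_j\rangle\ge c\sigma m\sqrt\kappa,\qquad\|A''v_j\|\le2\sqrt m.$$
The point $w=\mu x^*+(0,\epsilon v_j)$ then achieves $\Gamma\ge2c\sigma\epsilon\sqrt\kappa-4\epsilon^2\ge\epsilon^2$. Since $\alpha^2\le c_f\kappa$, inequality (10) gives the claim when $c_f$ is small enough. ∎

## Appendix C: Omitted Proofs from Section 4

### C.1 Proof of Proposition 1

Let $F$ be a coordinate of $\Psi$, and let $\nu\in\mathcal A(\alpha)$. Use the levels $j_0=0$ and $j_l=2^{l-1}$ for $1\le l\le N$, where $N$ is the last index with $j_N\le1/\alpha$. At level $j_l$, let $F_l$ be the Gaussian cell average of $F$ in the variable $t$, and let $O_l$ be its oscillation on the cell. Let $p_l=d\nu^{j_l}/d\gamma$. The growth condition gives
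$$W_l:=\gamma(O_l^2)^{1/2}\le C(\omega_{j_l}+2^{-j_l}).$$

Put $E_l=\{p_0,\dots,p_l\le2\}$, so that $\nu(O_l^2\mathbf 1_{E_l})\le2W_l^2$. Since $p_0=1$, we have $\nu(F_0)=0$ and
$$F-F_0=\sum_{l<N}\Big[(F_{l+1}-F_l)\mathbf 1_{E_l}+(F-F_{l+1})\mathbf 1_{E_l\setminus E_{l+1}}\Big]+(F-F_N)\mathbf 1_{E_N}.$$
We bound the absolute $\nu$-mean of each term.

- For the first term, condition on $([X]_{j_l},s)$. The conditional mean is at most $O_l$ times the total variation distance between the conditional laws of $[X]_{j_{l+1}}$ under $\nu$ and $\gamma$. Pinsker's inequality, Cauchy–Schwarz and the chain rule give the bound $CW_l\sqrt{\alpha j_{l+1}}$.
- For the second term, $|F-F_{l+1}|\le O_l$. Since $p\log p-p+1\ge cp$ for $p\ge2$, we have $\nu(p_{l+1}>2)\le C\alpha j_{l+1}$. Cauchy–Schwarz gives the same bound.
- The last term contributes at most $\sqrt2W_N\le2W_N\sqrt{\alpha j_N}$.

Hence $|\nu(F)|\le C\sqrt\alpha\,(1+\sum_{l=1}^N\omega_{j_l}\sqrt{j_l})$. Since $\omega_j$ is nonincreasing, this implies the claim. ∎

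### C.2 Proof of Proposition 2

For the upper bound, note that
$$\omega_j\le C2^{-j}+C\sum_l\zeta_l\min\{1,2^{2^l-j}\}.$$
Also, $\sum_{j\le1/\alpha}j^{-1/2}\min\{1,2^{2^l-j}\}\le C\min\{2^{l/2},\alpha^{-1/2}\}$. Now apply Proposition 1.

For the lower bound, write the normal law as a mixture in which $\mathrm{Unif}[0,1)$ has weight $\varphi(1)$. Give $(H,\Xi)$ the law of $(h,\xi)$. Draw $X$ from this mixture independently, except that the uniform component is modified as follows. Given $H$, the binary digits $d_j$ of $X$ are independent. They are fair unless $j=2^l$ with $l\ge2$, in which case
$$\mathbb E[(-1)^{d_j}\mid H]=\theta_l\,\mathrm{sign}(H),\qquad\theta_l^2=\min\{1,\alpha2^{l-1}\}.$$
By joint convexity of relative entropy, the resulting law satisfies $D_j(\nu)\le\sum_{2^l\le j}\theta_l^2\le\alpha j$.

On the modified component, for $j=2^l$,
$$\sin(\lambda_lX)=(-1)^{d_j}\sin(\pi\{2^jX\}),$$
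where $\{\cdot\}$ is the fractional part. The second factor is nonnegative and depends only on later digits. The digits $d_{j+1}$ and $d_{j+2}$ are fair, so this factor is at least $1/\sqrt2$ with conditional probability at least $1/2$. Thus $\mathbb E[H\sin(\lambda_lX)]\ge c\theta_l$.

Finally, $|\mathbb E[HX]|\le\sum_l\theta_l2^{-2^l}\le C\sqrt\alpha$. The second coordinate of $\nu(\Psi)$ is therefore at least $c\sum_l\zeta_l\theta_l-C\sqrt\alpha$. ∎

### C.3 Proof of Proposition 3

Let $g_1=\langle a_1,x_1\rangle$, $g_2=\langle a_1,x_2\rangle$ and $\lambda=\lambda_l$. By the law of large numbers, the limit in question is $\|f(g_1)-f(g_2)\|_{L^2}$.

We have $\mathbb E[g\sin\lambda g]\ge0$, and for every $\lambda'>0$,
$$\mathbb E[\sin\lambda'g\,\sin\lambda g]=\tfrac12\big(e^{-(\lambda-\lambda')^2/2}-e^{-(\lambda+\lambda')^2/2}\big)\ge0.$$
Keeping only the term $\lambda'=\lambda$ gives $\mathbb E[f(g_1)\sin\lambda g_1]\ge\zeta_l/3$.

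The conditional variance of $g_1$ given $g_2$ is at least $\delta_l^2/2$. Hence $|\mathbb E[f(g_2)\sin\lambda g_1]|\le2e^{-\lambda/4}$. For large $l$, it follows that
$$\|f(g_1)-f(g_2)\|_{L^2}\ge\zeta_l/4\ge c/\log(1/\delta_l).\qquad∎$$
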